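# PROVING THE PENNISI–MCCORMICK SUFFICIENCY THEOREM IN NORMED SPACES BY PASSING TO A QUOTIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byrd, Cocola, and Tapia proved the following for a twice continuously differentiable nonlinear program with finitely many constraints on a real normed space: a KKT point is a strict local solution if the second derivative of the Lagrangian is coercive on the critical cone. We give a short, self-contained proof of their theorem. Modulo the common kernel of the first derivatives the space is finite dimensional, so the classical compactness argument can be carried out in the quotient. No splitting of the space, case analysis of the constraints, duality, or Hoffman error bound is needed. The same argument gives quadratic growth.

**Key words.** nonlinear programming, normed spaces, second-order sufficient conditions, critical cone, quotient space

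**AMS subject classification.** 90C30

## 1. Introduction.

Let $X$ be a real normed vector space, not necessarily complete, and let $f,h_i,g_i:X\to\mathbb R$. This note concerns sufficient conditions for a local solution of

$$
\begin{aligned}
&\text{minimize} && f(x)\\
&\text{subject to} && h_i(x)=0,\quad i=1,\dots,m,\\
&&& g_i(x)\ge 0,\quad i=1,\dots,p,
\end{aligned}
\tag{1.1}
$$

where $m$ and $p$ are finite. We begin with notation, which follows [2], and with the classical result.

All derivatives are Fréchet derivatives with respect to $x$. Thus first derivatives are continuous linear functionals and second derivatives are bounded bilinear forms. The Lagrangian of (1.1) is

$$
\ell(x,\lambda,\mu)=f(x)+\sum_{i=1}^m\lambda_ih_i(x)-\sum_{i=1}^p\mu_ig_i(x).
$$

We call $(x^*,\lambda^*,\mu^*)$ a *KKT point* when $x^*$ is feasible and

$$
\ell'(x^*,\lambda^*,\mu^*)=0,\qquad \mu_i^*\ge0,\qquad \mu_i^*g_i(x^*)=0,\quad i=1,\dots,p.
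\tag{1.2}
$$

At such a point put $\mathcal B(x^*)=\{i:g_i(x^*)=0\}$ and $\mathcal B(x^*,\mu^*)=\{i\in\mathcal B(x^*):\mu_i^*>0\}$. The *critical cone* $\mathcal H(x^*,\mu^*)$ consists of the $z\in X$ for which

$$
\begin{aligned}
&\text{(a)}\quad h_i'(x^*)(z)=0, && i=1,\dots,m,\\
&\text{(b)}\quad g_i'(x^*)(z)=0, && i\in\mathcal B(x^*,\mu^*),\\
&\text{(c)}\quad g_i'(x^*)(z)\ge0, && i\in\mathcal B(x^*).
\end{aligned}
$$

The finite-dimensional theory is due to Pennisi [12] and, independently, to McCormick [11] and Fiacco and McCormick [4]; see [2] for the history.

**THEOREM 1.1 (Pennisi–McCormick).** *Let $X=\mathbb R^n$, let the functions in (1.1) be twice continuously differentiable, and let $(x^*,\lambda^*,\mu^*)$ be a KKT point. If $\ell''(x^*,\lambda^*,\mu^*)(z,z)>0$ for all nonzero $z\in\mathcal H(x^*,\mu^*)$, then $x^*$ is a strict local solution of (1.1).*

Byrd, Cocola, and Tapia [2, Theorem 3.4] showed that the conclusion holds in every normed space if positivity is read as *coercivity*: for some $\alpha>0$,

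$$
\ell''(x^*,\lambda^*,\mu^*)(z,z)\ge\alpha\|z\|^2\qquad\text{for all }z\in\mathcal H(x^*,\mu^*).
\tag{1.3}
$$

In $\mathbb R^n$ the two readings agree. Our contribution is a simpler proof of their theorem.

## 2. Earlier proofs of sufficiency in infinite dimensions.

The classical proof of Theorem 1.1 takes feasible points $x_k\to x^*$ that violate the conclusion and forms the unit vectors $d_k=(x_k-x^*)/\|x_k-x^*\|$. A subsequence converges to a critical direction, and Taylor's formula gives a contradiction. In infinite dimensions there need not be a convergent subsequence.

Maurer and Zowe [10] showed that the obstacle is real when there are infinitely many constraints. Let $c\in l^2$ have positive entries, and minimize $\langle c,x\rangle-\|x\|^2$ subject to $x_j\ge0$ for all $j$. The origin satisfies the KKT conditions and its critical cone is $\{0\}$. Yet, with $e_k$ the $k$th unit vector, the feasible points $2c_ke_k$ tend to $0$ and have objective values $-2c_k^2<0$. The sufficient conditions of [10] therefore ask for coercivity on a larger cone. A more recent result on an enlarged cone is that of Wachsmuth [13, Theorem 4.4], who assumes a constraint qualification and moves the directions into that cone with a generalized open mapping theorem.

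For problem (1.1) and the exact critical cone we know two earlier arguments. Both replace $d_k$ by a nearby critical direction, and so will we.

The proof in [2] first establishes a sequential sufficiency principle of Tapia. It then verifies the hypothesis of that principle by a second argument by contradiction, in seven steps. The binding inequalities are sorted according to their multipliers and the limits of $g_i'(x^*)(d_k)$. The space is split into the kernel of a selected family of derivatives and a complement. The vector $d_k$ is projected onto that kernel, and the remaining inequalities are checked separately.

The other argument, the shortest that we know of, rests on Hoffman's error bound [5], in the infinite-dimensional form given in [6] and [1, Theorem 2.200]. For continuous linear functionals $a_1,\dots,a_n$ there is a constant $C$ such that

$$
\operatorname{dist}\bigl(d,\{z:a_j(z)\le0\text{ for all }j\}\bigr)\le C\sum_{j=1}^n\max\{a_j(d),0\}\qquad\text{for all }d.
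\tag{2.1}
$$

Applied to the critical cone, this gives $\operatorname{dist}(d_k,\mathcal H(x^*,\mu^*))\to0$, and Taylor's formula finishes the proof. This use of Hoffman's bound is standard in second-order theory; see, for example, [1, 7]. The work then lies in (2.1). Its usual proofs combine linear programming duality or a projection argument with a reduction to finitely many linearly independent subsystems.

We need neither (2.1) nor the selection of constraints made in [2]. We factor out the common kernel of all the derivatives and apply the Bolzano–Weierstrass theorem. Reduction to finite dimensions modulo such a kernel is a known device in the study of convex polyhedra; see [8] and the account of an argument of Ng and Song in [3]. We have not seen it used in the following way to prove the sufficiency theorem.

## 3. A short proof of the Pennisi–McCormick theorem in normed vector spaces.

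The compactness of the unit sphere is replaced by the following observation.

**LEMMA 3.1.** *Let $a_1,\dots,a_n$ be continuous linear functionals on a real normed space $X$, and let $\{d_k\}$ be bounded. After passing to a subsequence, there are $z_k\in X$ such that $\|z_k-d_k\|\to0$ and*

$$
a_j(z_k)=\lim_{r\to\infty}a_j(d_r)\qquad\text{for all }j\text{ and }k.
$$

*Proof.* The subspace $N=\bigcap_j\ker a_j$ is closed and has codimension at most $n$. So $X/N$, with the norm $\|x+N\|=\operatorname{dist}(x,N)$, is a finite-dimensional normed space, and a subsequence of the bounded sequence $\{d_k+N\}$ converges to some $d+N$. This means that there are $z_k\in d+N$ with $\|z_k-d_k\|\to0$. Each $a_j$ is constant on $d+N$ and is continuous and linear, so $a_j(z_k)=a_j(d)=\lim_r a_j(d_r)$. ∎

We now prove the theorem of [2], together with the quadratic growth estimate that usually accompanies such results.

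**THEOREM 3.2.** *Let $X$ be a real normed space, and let the finitely many functions $f,h_i,g_i$ be twice Fréchet differentiable at $x^*$. Suppose that $(x^*,\lambda^*,\mu^*)$ is a KKT point of (1.1) and that (1.3) holds with $\alpha>0$. Then, for each $\beta\in(0,\alpha)$,*

$$
f(x)\ge f(x^*)+\tfrac{\beta}{2}\|x-x^*\|^2
\tag{3.1}
$$

*for all feasible $x$ in some neighborhood of $x^*$. In particular, $x^*$ is a strict local solution of (1.1).*

*Proof.* Write $\ell(x)=\ell(x,\lambda^*,\mu^*)$. Suppose that (3.1) fails at feasible points $x_k\to x^*$. Put $t_k=\|x_k-x^*\|>0$ and $d_k=(x_k-x^*)/t_k$. Apply Lemma 3.1 to $\{d_k\}$ and the functionals $f'(x^*)$, $h_i'(x^*)$, $g_i'(x^*)$. If $\varphi$ is any of $f,h_i,g_i$, then for every $k$

$$
\varphi'(x^*)(z_k)=\lim_{r\to\infty}\varphi'(x^*)(d_r)=\lim_{r\to\infty}\frac{\varphi(x_r)-\varphi(x^*)}{t_r}.
\tag{3.2}
$$

Since the $x_r$ are feasible and violate (3.1), it follows that $z_k$ satisfies (a), (c), and $f'(x^*)(z_k)\le0$. By (1.2) and (a),

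$$
\sum_{i\in\mathcal B(x^*,\mu^*)}\mu_i^*\,g_i'(x^*)(z_k)=f'(x^*)(z_k)\le0.
$$

The summands are nonnegative by (c), so they vanish. This is (b), and hence $z_k\in\mathcal H(x^*,\mu^*)$.

By (1.2) we have $\ell(x_k)\le f(x_k)$, $\ell(x^*)=f(x^*)$, and $\ell'(x^*)=0$. Taylor's formula and (1.3) now give

$$
\begin{aligned}
\beta>\frac{f(x_k)-f(x^*)}{t_k^2/2}\ge\frac{\ell(x_k)-\ell(x^*)}{t_k^2/2}
&=\ell''(x^*)(d_k,d_k)+o(1)\\
&=\ell''(x^*)(z_k,z_k)+o(1)\ge\alpha+o(1).
\end{aligned}
\tag{3.3}
$$

The second line uses the boundedness of $\ell''(x^*)$, together with $\|z_k-d_k\|\to0$ and $\|d_k\|=1$. Letting $k\to\infty$ contradicts $\beta<\alpha$. ∎

It is worth seeing why the case analysis of [2] disappears. There $d_k$ is moved into a kernel. A small correction can achieve this only for functionals that tend to zero along $d_k$, so those must be singled out and the others treated afterward. Here $d_k$ is moved into the coset $d+N$, on which every functional equals its own limit. All the signs are then read off at once from (3.2).

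Nor is Lemma 3.1 a disguised form of Hoffman's bound, for it involves no inequalities and gives no rate. Let $A=(a_1,\dots,a_n)$ and let $K\subset\mathbb R^n$ be any nonempty closed set. If $\{d_k\}$ is bounded and $\operatorname{dist}(Ad_k,K)\to0$, the lemma gives $\operatorname{dist}(d_k,A^{-1}K)\to0$ along a subsequence. A linear bound such as (2.1) is false in this generality, even for convex cones. Take $A(s,t)=(s,t,t)$ and $K=\{(u,v,w):w\ge\sqrt{u^2+v^2}\}$. The point $(s,1)$ is at Euclidean distance $|s|$ from $A^{-1}K=\{0\}\times[0,\infty)$, while its image is within $s^2/2$ of $K$. The polyhedral structure on which (2.1) depends is thus not needed to move $d_k$ into the critical cone.

Finally, the proof uses differentiability only through the continuity of the derivative forms and the expansions in (3.2) and (3.3). It therefore applies to the two-norm setting of Ioffe [7] and Maurer [9], which was left for future work in [2], in the following form. Keep (1.2) and (1.3), let $\|\cdot\|_s$ be a norm stronger than $\|\cdot\|$, and take derivatives with respect to $\|\cdot\|_s$. Assume that the first derivatives at $x^*$ and $\ell''(x^*)$ are continuous for $\|\cdot\|$. Assume also that, as $\|x-x^*\|_s\to0$, the first-order remainders of $f,h_i,g_i$ are $o(\|x-x^*\|)$ and the second-order remainder of $\ell$ is $o(\|x-x^*\|^2)$. Then the proof above, with $x_k\to x^*$ in $\|\cdot\|_s$ and no other change, gives (3.1) for all feasible $x$ in a $\|\cdot\|_s$-neighborhood of $x^*$.
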